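\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}

\title{First-order Methods and Saddle Points:\\ The Case of Step-sizes Chosen After the Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed schedule of vanishing step-sizes, the initial points from which gradient descent converges to a strict saddle form a null set \cite{PPW,MB26}. This set moves with the schedule. We ask when one null set serves a whole family of schedules, so that avoidance survives any selection made after seeing the initial point.

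We give two sharp answers. At a non-degenerate analytic saddle with simple negative eigenvalues, one null set serves all schedules if and only if the stable directions lie in a proper invariant affine subspace. Otherwise an open set is captured by arbitrarily small changes to any $m$ step-sizes of any schedule, where $m$ is the index of the saddle. Second, we find the critical rate at which a family may branch. For step-sizes asymptotic to $c/k$, a family with $k^{\gamma}$ prefixes of length $k$ is safe if $\gamma<m+c\sum_j(\mu_j+2\lambda)$, where $-\mu_j$ are the negative eigenvalues of the Hessian and $\lambda$ is the least positive one. At a generic saddle this exponent is optimal. The results extend to step-sizes $c/k^p$, and to mirror descent, proximal point and manifold descent in coordinates.
\end{abstract}

\section{Introduction}
Random initialization keeps first-order methods from converging to strict saddle points. For a small constant step-size this was proved in \cite{LSJR,PP,LPP}: the bad initial points lie in countably many manifolds of positive codimension. Panageas, Piliouras and Wang \cite{PPW} treated
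\[
x_{k+1}=x_k-\alpha_k\nabla f(x_k)
\]
and three related methods with vanishing step-sizes $\alpha_k=\Omega(1/k)$, at saddles with invertible Hessian. The strongest result of this kind that we know is due to Mu\c{s}at and Boumal \cite{MB26}. It allows singular Hessians and non-isolated saddles, and for gradient descent it needs no Lipschitz gradient.

These theorems say that \emph{for every schedule, almost every initial point is good}. As \cite{PPW} points out, step-sizes in applications are often adaptive, and then the schedule depends on the initial point. One would like to reverse the quantifiers, and say that almost every initial point is good for every schedule that might be used. This is automatic for a countable family of schedules, a fact used in \cite{MB25} to analyze a line search whose steps are eventually constant. But a rule that makes infinitely many binary decisions already has uncountably many schedules at its disposal. So we ask:
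\begin{center}
\emph{For which functions, and which families of schedules, is the union of the stable sets null?}
\end{center}
To our knowledge this union has not been studied. Informally, our answer is as follows.

\begin{theorem}[Informal]
Let $x^*$ be a non-degenerate saddle with negative eigenvalues $-\mu_1,\dots,-\mu_m$ and least positive eigenvalue $\lambda$.
\begin{enumerate}
\item Suppose that $f$ is analytic and the $\mu_j$ are distinct. The union over all schedules lies in the smallest invariant affine subspace containing the stable directions, and has interior in it.
\item A rule producing step-sizes $\alpha_k\sim c/k$ avoids $x^*$ almost surely if by step $k$ it has read at most $\gamma\log_2k$ bits about $x_0$, where $\gamma<m+c\sum_j(\mu_j+2\lambda)$. At a generic saddle, every $\gamma$ above this threshold allows a rule that converges to $x^*$ from an open set.
\end{enumerate}
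A rule that reads $o(\log k)$ bits almost surely avoids all strict saddles of a $C^2$ function, including degenerate and non-isolated ones.
\end{theorem}

Our proofs draw on control theory. Numerical iterations were studied as control systems by Jordan \cite{Jordan}, and the vector fields that we use to detect accessibility are of the type developed by Jakubczyk and Sontag \cite{JS}. Their theory gives Lie rank conditions. What is new in part 1 is that, at a saddle, the only possible obstruction is an affine subspace. The related question of which quantities are conserved by gradient flow or by gradient steps is studied in \cite{MGP,Lost}.

Part 2 is a data-rate theorem in the sense of \cite{TM,NEMM,CK,Colonius}, and we borrow the two basic devices of that literature, volume counting and quantized control. The classical rate for stabilizing an equilibrium with controllable linearization is the sum of the unstable exponents. Here every step-size fixes the saddle, so the linearization is not controllable at all, and the true rate turns out to be larger.

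\paragraph*{Organization of the paper.}
Section 2 contains the definitions and Section 3 an example and an outline. Section 4 states the two theorems, and Section 5 applies them to the four methods. The longer proofs are in the appendix.

\paragraph*{Notation.}
We write $|\cdot|$ for the Euclidean norm and $D$ for the differential. Null means of Lebesgue measure zero, smooth means $C^\infty$, and analytic means real analytic.

\section{Preliminaries}
Throughout, $X:\R^d\to\R^d$ is a $C^1$ vector field with Lipschitz constant $L$, and $0<h<1/L$. The main case is $X=\nabla f$.

\begin{definition}[Schemes and schedules]
The explicit scheme is $g_t=\mathrm{id}-tX$ and the implicit scheme is $g_t=(\mathrm{id}+tX)^{-1}$. We fix one of them. For $|t|<1/L$ the map $g_t$ is a diffeomorphism, whose inverse we denote by $G_t$. A schedule is a sequence $\alpha$ in $(0,h]$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Its orbits are given by $x_{k+1}=g_{\alpha_k}(x_k)$. The set of all schedules is $\cS$.
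\end{definition}

\begin{definition}[Saddles]
A strict saddle is a zero $x^*$ of $X$ at which $H=DX(x^*)$ is diagonalizable over $\R$ and has a negative eigenvalue. We list the negative eigenvalues, with multiplicity, as $-\mu_1,\dots,-\mu_m$. Their eigenvectors span $E^-$, and the other eigenvectors span $E^+$, of dimension $s=d-m$.

The saddle is \emph{non-degenerate} if $H$ is invertible and $s\ge1$. Then $\lambda$ denotes the least positive eigenvalue. It is \emph{generic} if in addition $\lambda,-\mu_1,\dots,-\mu_m$ are simple eigenvalues and, for an eigenvector $\be$ of $\lambda$, the vector $D^2X(x^*)[\be,\be]$ has a nonzero component along each of the $m$ negative eigendirections.
\end{definition}

\begin{definition}[Stable set of a family]
Given $x^*$, let $W(\alpha)$ be the set of $x_0$ whose orbit under $\alpha$ converges to $x^*$. For $\cA\subset\cS$ put $W(\cA)=\bigcup_{\alpha\in\cA}W(\alpha)$.
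\end{definition}

\begin{definition}[Invariant hull]
An affine subspace $\cL$ through $x^*$ is invariant if $X(\cL)\subset\cL-x^*$. The invariant hull of $x^*$ is the smallest invariant affine subspace containing $x^*+E^+$.
\end{definition}

\begin{definition}[Entropy]
Fix $c>0$ and $0<p\le1$, and set
\[
\beta_k=\frac{c}{(k+1)^p},\qquad T_k=\sum_{i<k}\beta_i,\qquad
\chi=\lim_{k\to\infty}\frac{\log(1/\beta_k)}{T_k}=\begin{cases}1/c,&p=1,\\0,&p<1.\end{cases}
\]
Let $\cS_\beta$ consist of the schedules with $\alpha_k/\beta_k\to1$. For nonempty $\cA\subset\cS_\beta$, let $N_k$ be the number of distinct prefixes $(\alpha_0,\dots,\alpha_{k-1})$ of members of $\cA$. The entropy of $\cA$ is
\[
\cE(\cA)=\liminf_{k\to\infty}\frac{\log N_k}{T_k}\in[0,\infty].
\]
\end{definition}

If a rule determines its first $k$ step-sizes from $b_k$ bits of information about $x_0$, then the schedules it can produce satisfy $N_k\le2^{b_k}$.

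Both schemes commute with affine changes of coordinates. In proofs we therefore take $x^*=0$ and $H=\diag(\Lambda,-\sM)$, with $\Lambda$ diagonal and $\sM=\diag(\mu_j)$. We write $x=(u,v)\in E^+\oplus E^-$ and $\|x\|=\max(|u|,|v|)$. Superscripts $\pm$ denote the components of other vectors.

\section{Intuition and Overview}
For $u^2-v^2$, the stable set of every schedule is the line $v=0$. Quadratics thus hide the phenomenon, and we consider instead
\[
f(u,v)=u^2-v^2+(1-\cos u)\sin v .
\]
Suppose that the stable curve of $(\alpha_1,\alpha_2,\dots)$ is $v=\kappa u^2+O(u^3)$. Pulling it back by a gradient step, we see that the stable curve of $(t,\alpha_1,\alpha_2,\dots)$ is
\[
v=\frac{\kappa(1-2t)^2+t/2}{1+2t}\,u^2+O(u^3).
\]
There is no $\kappa$ for which this coefficient is constant in $t$. Varying the first step-size moves the curve and sweeps out an open set.

Now let $\alpha_k\sim1/k$. An orbit converging to the saddle has $u_k\approx k^{-2}$. At time $k$, all stable curves lie within the discretization error $\alpha_ku_k^2\approx k^{-5}$ of the stable curve of gradient flow. Going back to time $0$ contracts the $v$-direction by a further $k^{-2}$. So the schedules sharing a prefix of length $k$ capture only a strip of width about $k^{-7}$, and about $k^7$ prefixes are needed to cover an open set. Theorem \ref{thm:entropy} shows that $7$ is the exact exponent.

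\subsection{Technical Overview}
For index $m>1$ it is not enough that the stable manifold moves, since it could move inside a curved hypersurface. To exclude this we free one step-size at a time. If the dimension of the swept set fails to grow, the set is tangent to vector fields with linear parts $H,H^2,H^3,\dots$. Combinations and brackets of these fields dilate each unstable coordinate separately. This forces the set to fill a formal submanifold that is nonsingular at the saddle. That submanifold contains the lines $x-tX(x)$ through its points, and looking at its lowest nonlinear term shows that it is flat.

For the threshold we measure the displacement $z$ from the stable manifold of the flow in units of $\beta_k|u_k|^2$. In these units the dynamics approach a linear system, whose input is the relative deviation $\alpha_k/\beta_k-1$. This system is controllable, and its exponents are $\mu_j+2\lambda+\chi$. Their sum is the threshold.

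\section{Stable Sets of Families of Time Non-homogeneous Systems}
The first theorem describes what unrestricted step-sizes can do.

\begin{theorem}[The union of the stable sets]\label{thm:hull}
Let $X$ be analytic and let $x^*$ be a non-degenerate saddle with distinct $\mu_1,\dots,\mu_m$. Let $\cL$ be its invariant hull and $\ell=\dim\cL-s$.
\begin{enumerate}
\item[(a)] $W(\cS)\subset\cL$.
\item[(b)] Fix any schedule $\alpha$, any $\ell$ positions and any $\epsilon>0$. Let $\cA$ consist of the schedules that differ from $\alpha$ only in these positions, and there by less than $\epsilon$. Then the interior of $W(\cA)$ relative to $\cL$ is nonempty, and its closure contains $W(\alpha)$.
\item[(c)] If fewer than $\ell$ positions are varied, then $W(\cA)$ is null in $\cL$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dich}
Under these hypotheses, $W(\cS)$ is null if and only if some proper invariant affine subspace contains $x^*+E^+$. Otherwise, arbitrarily small changes to any $m$ entries of any schedule capture an open set.
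\end{corollary}
\begin{proof}
Apply (a) if $\cL\ne\R^d$, and (b) with $\ell=m$ if $\cL=\R^d$.
\end{proof}

\begin{remark}[Distinct eigenvalues are needed]
On $\mathbb{C}^2=\R^4$ let
\[
f(u,v)=\tfrac12|u|^2-\tfrac12|v|^2+\frac{\operatorname{Re}(u^2\bar v)}{1+|u|^2+|v|^2}.
\]
The vectors $\nabla_vf(u,0)=u^2/(1+|u|^2)$ span $E^-$, so $\cL=\R^4$. Each plane $\Pi_\theta=\R e^{i\theta}\times\R e^{2i\theta}$ is invariant, being the fixed set of the symmetry $(u,v)\mapsto(e^{2i\theta}\bar u,e^{4i\theta}\bar v)$. For $a\in\R e^{i\theta}$, the operator $\mathcal T_a$ of Appendix B preserves sequences in $\Pi_\theta$. Hence $W(\cS)$ lies in $\bigcup_\theta\Pi_\theta\subset\{\operatorname{Im}(u^2\bar v)=0\}$, which is null.
\end{remark}

\begin{remark}[Analyticity is needed]
Let $a\not\equiv0$ be smooth and supported in $[0,1]$. Run gradient descent on
\[
f=\tfrac12u^2-\tfrac12v_1^2-v_2^2+a(u)\sin v_1+a(-u)\sin v_2 .
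\]
Here $\cL=\R^3$. The plane $u=0$ is invariant, so orbits keep the sign of $u$. A step multiplies $v_2$ by $1+2t$ if $u\ge0$, and $v_1$ by $1+t$ if $u\le0$. Thus $W(\cS)\subset\{v_1v_2=0\}$.
\end{remark}

The hull of a generic saddle is $\R^d$, because $\cL-x^*$ is $H$-invariant and contains $D^2X(x^*)[\be,\be]$. So the family of schedules usually has to be restricted. The second theorem says by how much.

\begin{theorem}[The entropy threshold]\label{thm:entropy}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ be $C^1$ and $\cA\subset\cS_\beta$. For almost every $x_0$, no schedule in $\cA$ makes the orbit converge to a strict saddle with $\sum_j\mu_j>\cE(\cA)$.
\item[(b)] Let $X$ be smooth, let $x^*$ be a non-degenerate saddle, and put
\[
\cE^*=\sum_{j=1}^m(\mu_j+2\lambda+\chi).
\]
Then $W(\cA)$ is null for every $\cA\subset\cS_\beta$ with $\cE(\cA)<\cE^*$.
\item[(c)] If moreover $x^*$ is generic, then for every $\epsilon>0$ there is $\cA\subset\cS_\beta$ with $N_k=O(e^{(\cE^*+\epsilon)T_k})$ such that $W(\cA)$ has nonempty interior.
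\end{enumerate}
\end{theorem}

For $p=1$ we have $T_k=c\log k+O(1)$, so the critical growth of $N_k$ is $k^{c\cE^*}$, as announced in the introduction. By (a), a family of entropy zero avoids all strict saddles outside one null set. Such a family can be uncountable: let it branch in two at a sufficiently sparse sequence of times. For $p<1$, letting $\lambda\to0$ in (c) shows that the constant $\sum_j\mu_j$ in (a) is the best one depending only on the negative eigenvalues.

\section{Applications}
We now identify $X$ for the methods of \cite{PPW}. In each case Theorems \ref{thm:hull} and \ref{thm:entropy} apply whenever this $X$ is Lipschitz and has the regularity they require.

\subsection{Gradient Descent}
This is the explicit scheme for $X=\nabla f$, and Theorem \ref{thm:entropy}(a) needs only $f\in C^2$. A non-degenerate saddle is generic if the relevant eigenvalues are simple and $D^3f(x^*)[\be,\be,\be']\ne0$ for each eigenvector $\be'$ with negative eigenvalue. This is an open and dense condition on the derivatives of order two and three.

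\subsection{Mirror Descent}
Let the mirror map $\Phi$ have positive definite Hessian, with $\nabla\Phi$ a diffeomorphism onto $\R^d$. In the variable $y=\nabla\Phi(x)$, mirror descent is the explicit scheme for $X=\nabla f\circ(\nabla\Phi)^{-1}$. At a critical point, $H=\nabla^2f\,(\nabla^2\Phi)^{-1}$ is similar to a symmetric matrix with the inertia of $\nabla^2f$. The change of variables preserves null sets and open sets. The hull is now affine in $y$. For multiplicative weights on the open simplex, where $y_i=\log(x_i/x_{d+1})$, it is an exponential family.

\subsection{Proximal Point}
For $0<t<1/L$, the minimizer $x'$ of $f(x')+|x'-x|^2/(2t)$ is the unique solution of $x'+t\nabla f(x')=x$. This is the implicit scheme for $X=\nabla f$. It has the same hull and the same threshold as gradient descent.

\subsection{Manifold Gradient Descent}
For a metric $R(x)$ in a global chart, the coordinate method $x\mapsto x-tR(x)^{-1}\nabla f(x)$ of \cite{PPW} is the explicit scheme for $X=R^{-1}\nabla f$. At a critical point $H=R^{-1}\nabla^2f$, which is again diagonalizable with the inertia of $\nabla^2f$. We do not treat the variant that projects onto an embedded submanifold.

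\section{Conclusion}
The quantifiers in saddle avoidance can be reversed when an invariant affine subspace confines the stable manifolds, or when the family of schedules branches slowly. Under the stated hypotheses both criteria are sharp. The capturing rules that we construct are adversarial, and the open sets they capture may be thin. They show that a guarantee for an adaptive method has to use more than the size and decay rate of its steps. We have not determined what happens at entropy exactly $\cE^*$, nor the exact threshold at non-generic saddles.

\appendix
\section{Statement of Theorems Used}
Besides the implicit function theorem (smooth or analytic in Banach spaces, and formal), we use two classical results.

\begin{theorem}[Stable manifold of a flow \cite{Irwin}]\label{thm:flow}
Let $0$ be a non-degenerate saddle of a smooth field $X$. There is a smooth map $\varphi$ from a neighborhood of $0$ in $E^+$ to $E^-$, with $\varphi(0)=0$ and $D\varphi(0)=0$, whose graph is tangent to $X$:
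\begin{equation}\label{eq:inv}
X^-(u,\varphi(u))=D\varphi(u)\,X^+(u,\varphi(u)).
\end{equation}
\end{theorem}

\begin{theorem}[Poincar\'e's formal linearization, special case \cite{IY}]\label{thm:poincare}
A formal vector field that vanishes at $0$ and has the identity as its linear part equals $\sum_i\tilde x_i\partial_{\tilde x_i}$ in suitable formal coordinates $\tilde x=x+O(|x|^2)$.
\end{theorem}

\section{The Stable Manifold of One Schedule}
We need an analytic version of the stable manifold of \cite{PPW}. We use their Lyapunov--Perron construction, and obtain regularity by Irwin's method \cite{Irwin}.

\begin{lemma}\label{lem:one}
Let $0$ be a non-degenerate saddle of an analytic field $X$. There is $r>0$ such that each schedule $\alpha$ has an analytic map $\varphi_\alpha:\{|u|<r\}\to E^-$ with $\varphi_\alpha(0)=0$, $D\varphi_\alpha(0)=0$ and the following property. Its graph $V_\alpha$ lies in $W(\alpha)$, and contains every point of $W(\alpha)$ whose orbit stays in $\{\|x\|<r\}$.
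\end{lemma}
\begin{proof}
Write $g_t(x)=Dg_t(0)x+t\eta(t,x)$. Then $\eta$ is analytic, $\eta(t,0)=0$ and $D_x\eta(t,0)=0$. In both schemes $Dg_t(0)=\diag(B_t,C_t)$, where for some $\kappa\in(0,1/h)$ and all $t\in[0,h]$,
\[
\|B_t\|\le1-\kappa t,\qquad\|C_t^{-1}\|\le(1+\kappa t)^{-1}.
\]
Choose $r$ so that $\|D_x\eta\|\le\kappa/2$ for $\|x\|\le2r$ and $t\in[0,h]$, and so that the maps $\eta(t,\cdot)$ have uniformly bounded holomorphic extensions to the complex ball of radius $3r$.

Let $c_0$ be the space of sequences $\mathbf x=(x_k)$ tending to zero, with the supremum norm. For $a\in E^+$ with $|a|<r$, define
\begin{align*}
(\mathcal T_a\mathbf x)_k^+&=\Big(\prod_{j<k}B_{\alpha_j}\Big)a+\sum_{i<k}\alpha_i\Big(\prod_{i<j<k}B_{\alpha_j}\Big)\eta^+(\alpha_i,x_i),\\
(\mathcal T_a\mathbf x)_k^-&=-\sum_{i\ge k}\alpha_i\Big(\prod_{k\le j\le i}C_{\alpha_j}^{-1}\Big)\eta^-(\alpha_i,x_i).
\end{align*}
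The sums $\sum_{i<k}\kappa\alpha_i\prod_{i<j<k}(1-\kappa\alpha_j)$ and $\sum_{i\ge k}\kappa\alpha_i\prod_{k\le j\le i}(1+\kappa\alpha_j)^{-1}$ telescope and are at most $1$. For fixed $i$, the product $\prod_{i<j<k}(1-\kappa\alpha_j)$ tends to zero as $k\to\infty$. Hence $\mathcal T_a$ maps the closed ball of radius $2r$ in $c_0$ into its interior, with Lipschitz constant $1/2$. By variation of constants, its fixed points are exactly the orbits in this ball with $u_0=a$.

The map $(a,\mathbf x)\mapsto\mathcal T_a\mathbf x$ is analytic, so the unique fixed point is analytic in $a$. Let $\varphi_\alpha(a)$ be its component $v_0$. For $a=0$ the fixed point is zero, and $D_x\eta(t,0)=0$ gives $D\varphi_\alpha(0)=0$.
\end{proof}

Write $\alpha^{(n)}=(\alpha_n,\alpha_{n+1},\dots)$. The lemma gives
\begin{equation}\label{eq:global}
W(\alpha)=\bigcup_nG_{\alpha_0}\circ\dots\circ G_{\alpha_{n-1}}(V_{\alpha^{(n)}}),
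\end{equation}
and each point of $W(\alpha)$ belongs to the $n$-th set for all large $n$.

\section{Proof of Theorem \ref{thm:hull}}
The \emph{rank} of a formal map $\Psi\in\R[[y]]^d$ is the rank of $D\Psi$ over the fraction field $\mathbb F$ of $\R[[y]]$. Below, $y=(u,t_1,\dots,t_n)$ with $n\ge0$, and analytic maps are identified with their Taylor series at the origin. We assume the hypotheses of the theorem.

\begin{lemma}\label{lem:rank}
Suppose that $\Psi(0)=0$ and that $D_u\Psi(0)$ is an isomorphism onto $E^+$. If the formal map $(y,\tau)\mapsto G_\tau(\Psi(y))$ has the same rank $\rho$ as $\Psi$, then $E^+$ lies in an invariant subspace of dimension $\rho$.
\end{lemma}
\begin{proof}
\emph{Step 1: tangent fields.} Let $\mathcal V\subset\mathbb F^d$ be the column span of $D\Psi$. Let $\mathfrak g$ be the space of formal vector fields $Y$ with $Y(0)=0$ and $Y\circ\Psi\in\mathcal V$. The last condition says that there is a derivation $a=\sum a_i\partial_{y_i}$, with $a_i\in\mathbb F$, such that
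\begin{equation}\label{eq:related}
(YF)\circ\Psi=a(F\circ\Psi)\qquad\text{for all }F\in\R[[x]].
\end{equation}
So $\mathfrak g$ is closed under brackets. The same condition is given by linear equations $\omega\cdot(Y\circ\Psi)=0$, where $\omega\in\R[[y]]^d$ runs over the vectors annihilating $\mathcal V$. So $\mathfrak g$ contains any field that can be approximated to every order by its elements.

Put $Z_\tau=(DG_\tau)^{-1}\partial_\tau G_\tau=\sum_{j\ge0}\tau^jZ_j$. The Jacobian of $G_\tau\circ\Psi$ is the invertible matrix $DG_\tau\circ\Psi$ times $[\,D\Psi\mid Z_\tau\circ\Psi\,]$. By the rank hypothesis, every $\omega$ as above annihilates $Z_\tau\circ\Psi$. Comparing powers of $\tau$ gives $Z_j\in\mathfrak g$ for all $j$.

\emph{Step 2: dilations.} The linear part of $Z_\tau$ is $H(I-\tau H)^{-1}$ in the explicit scheme and $H(I+\tau H)^{-1}$ in the implicit one. So $Z_j$ has linear part $\pm H^{j+1}$. As $H$ is invertible and diagonalizable, its positive powers span all its spectral projections. Since each $-\mu_j$ is simple, $\mathfrak g$ contains a field $Y_j$ with linear part $v_j\partial_{v_j}$. It also contains a field $E$ whose linear part is the identity.

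Take the coordinates $\tilde x=(\tilde u,\tilde v)$ given by Theorem \ref{thm:poincare} for $E$. In these coordinates, $\operatorname{ad}_E=[E,\cdot\,]$ multiplies a homogeneous field of degree $n+1$ by $n$. Therefore $\prod_{n=1}^N(1-\operatorname{ad}_E/n)\,Y_j$ belongs to $\mathfrak g$ and agrees with $\tilde v_j\partial_{\tilde v_j}$ through degree $N+1$. It follows that
\[
\tilde v_j\partial_{\tilde v_j}\in\mathfrak g\qquad(1\le j\le m).
\]

\emph{Step 3: a formal submanifold.} Let $J=\{j:\tilde v_j\circ\Psi\ne0\}$. Regroup the coordinates as $x=(w,z)$, with $w=(u,(v_j)_{j\in J})$ and $z=(v_j)_{j\notin J}$, and likewise for $\tilde x$. Then $\tilde z\circ\Psi=0$. By Step 2, the column span of $D(\tilde x\circ\Psi)$ contains the coordinate vector of $\tilde v_j$ for each $j\in J$. By the hypothesis on $D_u\Psi(0)$, it projects onto the $\tilde u$-coordinates. Hence $\rho=s+|J|$, and the rows of $D(\tilde w\circ\Psi)$ are independent.

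We claim that the ideal $\mathcal I=\{F:F\circ\Psi=0\}$ is generated by the components of $\tilde z$. If not, it contains a nonzero series in $\tilde w$ alone. Take such an $F$ of least order; it has no constant term. Differentiating $F\circ\Psi=0$ and using independence of the rows, we find that all $\partial F/\partial\tilde w_i$ lie in $\mathcal I$. One of them is nonzero and of smaller order, a contradiction. By the formal implicit function theorem, $\mathcal I$ is then generated by the components of $z-\phi(w)$, for some $\phi=O(|w|^2)$.

\emph{Step 4: flatness.} By \eqref{eq:related}, each $Z_j$ preserves $\mathcal I$. For $F\in\mathcal I$ write $F\circ G_\tau=\sum_n\tau^nF_n$. The identity $\partial_\tau(F\circ G_\tau)=Z_\tau(F\circ G_\tau)$ reads
\[
(n+1)F_{n+1}=\sum_{i+j=n}Z_jF_i,
\]
so all $F_n$ lie in $\mathcal I$ by induction. Thus the substitution operator $G^*:F\mapsto F\circ G_\tau$ on $\R[[x,\tau]]$ preserves $\mathcal I[[\tau]]$. It is the identity modulo $\tau$, so its inverse $\sum_n(1-G^*)^n$ preserves $\mathcal I[[\tau]]$ too. Up to the sign of $\tau$, one of these two operators is substitution of $x-\tau X(x)$. Apply it to $z-\phi(w)$ and set $z=\phi(w)$:
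\begin{equation}\label{eq:ruled}
\phi(w)-\tau X^z(w,\phi(w))=\phi\big(w-\tau X^w(w,\phi(w))\big).
\end{equation}
Suppose that $\phi\ne0$, and let $P$ be its lowest homogeneous part, of degree $n\ge2$. The part of degree $n$ in $w$ on the right of \eqref{eq:ruled} is $P(w-\tau Hw)$. Its coefficient of $\tau^n$ is $(-1)^nP(Hw)$, which is nonzero because $H$ is invertible on $\{z=0\}$. But the left side is affine in $\tau$. So $\phi=0$, and \eqref{eq:ruled} gives $X^z(w,0)=0$ as a power series. By analyticity this holds for all $w$, and $\{z=0\}$ is the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
(a) By the contraction principle applied within $\cL$, the maps $\mathrm{id}\pm tX$ restrict to bijections of $\cL$ for $|t|<1/L$. So $g_t$ and $G_t$ preserve $\cL$, as do $Dg_t(0)$ and $\eta(t,\cdot)$. Since $E^+\subset\cL$, the operator $\mathcal T_a$ preserves sequences in $\cL$. Hence $V_\alpha\subset\cL$ for every $\alpha$, and \eqref{eq:global} gives the claim.

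(b) Let $\alpha(t)$ be $\alpha$ with the chosen entries replaced by $t=(t_1,\dots,t_\ell)$. For $n$ beyond the chosen positions, define
\[
\Psi_n(u,t)=G_{\alpha_0(t)}\circ\dots\circ G_{\alpha_{n-1}(t)}\big(u,\varphi_{\alpha^{(n)}}(u)\big).
\]
This is an analytic map from the connected set $\{|u|<r\}\times(-1/L,1/L)^\ell$ to $\cL$. Both have dimension $s+\ell$.

Build its Taylor series at $(0,0)$ from the inside out. The innermost map has rank $s$. A factor with a fixed step-size leaves the rank unchanged. A factor with a free step-size does not lower the rank, and by Lemma \ref{lem:rank} it raises the rank if that is less than $\dim\cL$. The lemma applies at each stage because every $G_t$ fixes $0$ and $DG_t(0)$ preserves $E^+$. So the final rank is $s+\ell$.

The Jacobian determinant of $\Psi_n$ is therefore a nonzero analytic function, and $\Psi_n$ is a local diffeomorphism on an open dense set. Every $x\in W(\alpha)$ equals $\Psi_n(u,t)$ for some $n$ and $u$, with $t$ the original entries of $\alpha$. Approximate $(u,t)$ by regular points $(u',t')$ with $t'\in(0,h)^\ell$ and $|t'-t|<\epsilon$. Their images are interior to $W(\cA)$ in $\cL$ and tend to $x$.

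(c) With fewer positions, \eqref{eq:global} covers $W(\cA)$ by countably many smooth images of domains of dimension less than $\dim\cL$.
\end{proof}

\section{Proof of Theorem \ref{thm:entropy}}
\subsection{Volume counting}
\begin{lemma}\label{lem:volume}
Let $0$ be a strict saddle of a $C^1$ field $X$, and let $\epsilon>0$. For all sufficiently small $r,h_0>0$ the following holds, with $Q=\{\|x\|<r\}$. Let $t_0,\dots,t_{n-1}\in(0,h_0]$ be step-sizes, let $\varrho>0$, and let $\psi:\{|u|<r\}\to E^-$ be $C^1$ with $\|D\psi\|\le1$. Then
\[
\operatorname{vol}\big\{x_0:\ x_0,\dots,x_n\in Q,\ |v_n-\psi(u_n)|\le\varrho\big\}
\le C\varrho^m\exp\Big(-\big(\textstyle\sum_j\mu_j-\epsilon\big)\sum_it_i\Big),
\]
where $C$ depends only on $d$ and $r$.
\end{lemma}
\begin{proof}
Fix a small $\delta\le\frac13\min_j\mu_j$. For small $r$ and $h_0$, both schemes satisfy $Dg_t=I-tH+t\Delta$ on $Q$, with $\|\Delta\|\le\delta$. Let $\mathcal K=\{\xi:|\xi^+|\le\frac12|\xi^-|\}$. For $\xi\in\mathcal K$ and $\xi'=(I-tH+t\Delta)\xi$ we have
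\begin{equation}\label{eq:cone}
|\xi'^-|\ge(1+2\delta t)|\xi^-|,\qquad|\xi'^+|\le(\tfrac12+\delta t)|\xi^-|,
\end{equation}
so $\xi'\in\mathcal K$. As $Q$ is convex, the same estimates hold for the difference of two orbits in $Q$.

Fix $u_0$, and consider $\Theta(v_0)=v_n-\psi(u_n)$ on the open set where $x_0,\dots,x_n\in Q$. The difference of two such orbits stays in $\mathcal K\setminus\{0\}$, so $\Theta$ is injective. By \eqref{eq:cone}, the matrix $P_i=\partial v_i/\partial v_0$ is invertible, and $\partial u_i/\partial v_0=S_iP_i$ with $\|S_i\|\le\frac12$. Moreover
\[
P_{i+1}=(I+t_i\sM+t_i\Delta_i)P_i,\qquad\|\Delta_i\|\le\delta.
\]
If $\delta$ and $h_0$ are small enough, this factor has determinant at least $\exp(t_i(\sum_j\mu_j-\epsilon))$. Finally $D\Theta=(I-D\psi\,S_n)P_n$, so $|\det D\Theta|\ge2^{-m}\det P_n$. Change variables by $\Theta$ and integrate over $u_0$.
\end{proof}

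\begin{proof}[Proof of part (a)]
We may assume $\cE(\cA)<\infty$, so that all $N_k$ are finite. Take a saddle with $\sum_j\mu_j>\cE(\cA)$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)(\sum_j\mu_j-\epsilon)>\cE(\cA)$, and take $Q,h_0$ from the lemma. Let $K$ satisfy $2\beta_K\le h_0$. Let $U_K$ be the set of positions $x_K$ of orbits, under schedules $\alpha\in\cA$, such that
\begin{equation}\label{eq:tail}
x_k\in Q\quad\text{and}\quad|\alpha_k/\beta_k-1|\le\epsilon\qquad\text{for all }k\ge K.
\end{equation}
For each $k>K$, the set $U_K$ is covered by at most $N_k$ sets of the kind in Lemma \ref{lem:volume}, with $\psi=0$ and $\varrho=r$. Its outer measure is thus at most
\begin{equation}\label{eq:count}
CN_k\varrho^m\exp\Big(-(1-\epsilon)\big(\textstyle\sum_j\mu_j-\epsilon\big)(T_k-T_K)\Big).
\end{equation}
This tends to zero along a subsequence, so $U_K$ is null.

An orbit that eventually stays in $Q$ satisfies \eqref{eq:tail} for some $K$. Its initial point lies in the preimage of $U_K$ under one of $N_K$ diffeomorphisms. All such initial points therefore form a null set. As in \cite{PP,LPP}, we finish by covering the saddles under consideration with countably many of the neighborhoods $Q$.
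\end{proof}

\subsection{Distance to the stable manifold of the flow}
From now on $X$ is smooth and $0$ is a non-degenerate saddle. With $\varphi$ from Theorem \ref{thm:flow}, put
\[
z=\zeta(x)=v-\varphi(u),\qquad q(u)=\mp\tfrac12D^2\varphi(0)[\Lambda u,\Lambda u].
\]
The upper sign is for the explicit scheme and the lower sign for the implicit one.

\begin{lemma}\label{lem:normal}
For small $x$ and $t\ge0$, the point $x'=g_t(x)$ satisfies
\begin{align}
u'&=u-t\Lambda u+O\big(t(t+\|x\|)\|x\|\big),\label{eq:u}\\
z'&=z+t\sM z+t^2q(u)+O\big(t(t+\|x\|)(|z|+t\|x\|^2)\big).\label{eq:z}
\end{align}
If the saddle is generic, all components of $q(\be)$ are nonzero.
\end{lemma}
\begin{proof}
Equation \eqref{eq:u} is Taylor's formula. By \eqref{eq:inv}, the function $-D\zeta\,X$ vanishes on $\{z=0\}$. So it equals $M(x)z$ for a smooth matrix $M$, and $M(0)=\sM$. For $t$ of either sign, Taylor's formula gives
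\[
\zeta(x-tX(x))=(I+tM(x))z-\tfrac12t^2D^2\varphi(0)[\Lambda u,\Lambda u]+O(t^2\|x\|^3).
\]
This proves \eqref{eq:z} for the explicit scheme. For the implicit scheme, apply the same formula to $x=x'+tX(x')$, solve for $z'$, and use $x'=x+O(t\|x\|)$. Finally, the quadratic terms of \eqref{eq:inv} give
\[
(\sM+2\lambda I)\,D^2\varphi(0)[\be,\be]=D^2X^-(0)[\be,\be],
\]
which proves the last statement.
\end{proof}

\begin{proof}[Proof of part (b)]
Consider an orbit converging to $0$ under some $\alpha\in\cS_\beta$. For large $k$ we have $|v_k|\le2|u_k|$. Indeed, otherwise \eqref{eq:cone}, applied to the difference with the zero orbit, would make $|v_k|$ increase from then on. So \eqref{eq:u} gives $|u_{k+1}|\le(1-(\lambda-o(1))\alpha_k)|u_k|$. Thus $|u_k|$ is eventually nonincreasing, and $|u_k|\le e^{-(\lambda-o(1))T_k}$.

Let $\kappa=\frac12\min_j\mu_j$. By \eqref{eq:z}, there is $C$ such that, for large $k$ and all $i\ge k$,
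\[
|z_{i+1}|\ge|z_i|+\kappa\alpha_i\big(|z_i|-C\beta_k|u_k|^2\big).
\]
If $|z_k|>C\beta_k|u_k|^2$, then $|z_i|$ would increase forever. Hence $|z_k|\le C\beta_k|u_k|^2$, and for every $\epsilon>0$,
\begin{equation}\label{eq:thin}
|z_k|\le e^{-(2\lambda+\chi-\epsilon)T_k}\qquad\text{for all large }k.
\end{equation}
Now repeat the proof of (a), with $r$ so small that $\|D\varphi\|\le1$. Add to \eqref{eq:tail} the requirement that \eqref{eq:thin} hold for all $k\ge K$. We can then take $\psi=\varphi$ and $\varrho=e^{-(2\lambda+\chi-\epsilon)T_k}$. The bound \eqref{eq:count} becomes $C_KN_ke^{-(\cE^*-O(\epsilon))T_k}$. For small $\epsilon$ this tends to zero along a subsequence, so $W(\cA)$ is null.
\end{proof}

\subsection{Capturing an open set}
Let the saddle be generic and $|\be|=1$. Write $u=\xi\be+u^\perp$ with $u^\perp\perp\be$, and $\alpha_k=(1+w_k)\beta_k$. Define
\[
\sN=\sM+(2\lambda+\chi)I=\diag(\nu_j),\qquad b=(I+\chi\sN^{-1})q(\be),\qquad
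Y_k=\frac{z_k}{\beta_k\xi_k^2}+\sN^{-1}q(\be).
\]
The $\nu_j$ are positive and distinct, with sum $\cE^*$. All components of $b$ are nonzero. For $\delta>0$ let
\[
\Omega_k=\{u:\ 0<\xi<k^{-2\delta},\ |u^\perp|<k^{-\delta}\xi\}.
\]

\begin{lemma}\label{lem:renorm}
There is $\delta\in(0,p/2]$ such that the following holds for all large $k$. If $u_k\in\Omega_k$, $|Y_k|\le1$ and $|w_k|\le\frac12$, then $u_{k+1}\in\Omega_{k+1}$ and, uniformly,
\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k+\beta_k(\sN Y_k+w_kb)+O\big(\beta_k(|Y_k|^2+w_k^2+k^{-\delta})\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda'>\lambda$ be a lower bound for the other positive eigenvalues. Choose $\delta\le p/2$ with $6\delta<c\min(\lambda,\lambda'-\lambda)$, and with $\delta\le1-p$ if $p<1$. The hypotheses give $z_k=O(\beta_k\xi_k^2)$, $\|x_k\|=O(\xi_k)$ and $\alpha_k+\|x_k\|=O(k^{-2\delta})$. By \eqref{eq:u},
\[
\xi_{k+1}=\xi_k\big(1-\alpha_k(\lambda+O(k^{-2\delta}))\big),\qquad
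\frac{|u_{k+1}^\perp|}{\xi_{k+1}}\le k^{-\delta}\big(1-\alpha_k(\lambda'-\lambda+O(k^{-\delta}))\big).
\]
We have $\alpha_k\ge c/(3k)$, and $(k/(k+1))^a\ge1-a/k$ for $a>0$. So $u_{k+1}\in\Omega_{k+1}$ for large $k$.

Put $\hat z_k=z_k/(\beta_k\xi_k^2)$. By \eqref{eq:z} and the definition of $\beta_k$,
\begin{align*}
\frac{z_{k+1}}{\beta_k\xi_k^2}&=\hat z_k+\beta_k\big((1+w_k)\sM\hat z_k+(1+w_k)^2q(\be)+O(k^{-\delta})\big),\\
\frac{\beta_k\xi_k^2}{\beta_{k+1}\xi_{k+1}^2}&=1+\beta_k\big(\chi+2\lambda(1+w_k)+O(k^{-\delta})\big).
\end{align*}
Multiplying these, we get
\[
\hat z_{k+1}=\hat z_k+\beta_k\big(\sN\hat z_k+w_k(\sN-\chi I)\hat z_k+(1+w_k)^2q(\be)+O(k^{-\delta})\big).
\]
Substituting $\hat z_k=Y_k-\sN^{-1}q(\be)$ gives \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of part (c)]
Fix $\tau>m\log5/\epsilon$. The components of $\gamma(t)=e^{-t\sN}b$ are linearly independent functions, so $\Gamma=\int_0^\tau\gamma\gamma^{\top}dt$ is invertible. For $y\in\R^m$ define the control $w^y(t)=-\gamma(t)^\top\Gamma^{-1}y$. By variation of constants,
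\begin{equation}\label{eq:ode}
\dot Y=\sN Y+w^y(t)\,b\qquad\text{implies}\qquad Y(\tau)=e^{\tau\sN}(Y(0)-y).
\end{equation}

\emph{Blocks.} Start from an index $k_0$, to be chosen large. Let $k_{n+1}$ be the first index with $T_{k_{n+1}}\ge T_{k_n}+\tau$. Since $c/(k+1)\le\beta_k\le c$, we have $(k_{n+1}+1)/(k_n+1)\le e^{1+\tau/c}$. So there is $\theta\in(0,\delta/2]$, independent of $k_0$, such that $\rho_n=(k_n+1)^{-\theta}$ satisfies $\rho_{n+1}\ge\rho_n/2$. For $k\ge k_n$, both $k^{-\delta}$ and $\beta_k$ are $O(\rho_n^2)$. Implied constants may depend on $\tau$, but not on $n$ or $k_0$.

\emph{The family.} Divide $[-\rho_n,\rho_n]^m$ into boxes by cutting its $j$-th edge into $\lceil4e^{\nu_j\tau}\rceil$ equal pieces. There are at most $5^me^{\cE^*\tau}$ boxes. A member of $\cA$ is specified by choosing the center $y$ of one box for each $n$, and setting
\[
\alpha_k=\big(1+w^y(T_k-T_{k_n})\big)\beta_k\qquad(k_n\le k<k_{n+1}).
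\]
For $k<k_0$ put $\alpha_k=\min(\beta_k,h)$. On block $n$ we have $w_k=O(\rho_n)$. So for large $k_0$ we have $|w_k|\le\frac12$ and $\cA\subset\cS_\beta$. For $k_n\le k<k_{n+1}$ we have $T_k\ge n\tau$, and therefore
\[
N_k\le(5^me^{\cE^*\tau})^{n+1}=O(e^{(\cE^*+\epsilon)T_k}).
\]

\emph{The rule.} Suppose that $u_{k_n}\in\Omega_{k_n}$ and $|Y_{k_n}|_\infty\le\rho_n$. Let $y$ be the center of a box containing $Y_{k_n}$. The label of this box is all that the rule reads during the block. As long as $|Y_k|\le1$, Lemma \ref{lem:renorm} applies and gives
\[
|Y_{k+1}|\le(1+C\beta_k)|Y_k|+C\beta_k\rho_n.
\]
The $\beta_k$ in a block sum to at most $\tau+c$. By Gronwall's inequality and induction on $k$, for large $k_0$ we get $u_k\in\Omega_k$ and $|Y_k|=O(\rho_n)<1$ for all $k_n\le k\le k_{n+1}$.

On this block, \eqref{eq:Y} is thus Euler's method for \eqref{eq:ode}, with an added error $O(\beta_k\rho_n^2)$ per step. The exact solution starting at $Y_{k_n}$ has first and second derivatives $O(\rho_n)$. So the truncation error is $O(\beta_k^2\rho_n)$ per step, and overshooting time $\tau$ costs $O(\beta_{k_n}\rho_n)$. Gronwall's inequality now yields
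\[
Y_{k_{n+1}}=e^{\tau\sN}(Y_{k_n}-y)+O(\rho_n^2).
\]
By the choice of the boxes, $|Y_{k_{n+1}}|_\infty\le\rho_n/4+O(\rho_n^2)\le\rho_n/2\le\rho_{n+1}$ when $k_0$ is large.

By induction on $n$, every $x_{k_0}$ in the nonempty open set $\{u_{k_0}\in\Omega_{k_0},\ |Y_{k_0}|_\infty<\rho_0\}$ has a schedule in $\cA$ for which $u_k\in\Omega_k$ and $|Y_k|\le1$ for all $k\ge k_0$. Its orbit converges to $0$. The first $k_0$ steps are common to all of $\cA$ and define a diffeomorphism. The preimage of this open set is the required open subset of $W(\cA)$.
\end{proof}

\end{document}
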